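\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Number of States Needed by a Semi-Markov Model of a Finite Queue with Self-Similar Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many server states an $M/SM/1/b$ model needs when the real service times are bounded and self-similar, in the sense that centered sums of $n$ of them have $L^1$ and $L^2$ norms of order $n^H$, $1/2<H<1$.
There are $\varepsilon,c>0$, depending on the traffic, such that for large $B$ every model predicting the mean queue size within $\varepsilon b$, at all loads in $[1/2,3/2]$ and all capacities $b\le B$, has at least $B^c$ states. On the other hand, $O(B^3)$ states suffice.
For models fitted to the service time distribution and the variance-time curve, with a budget of $m\ge 9\log_2^2B$ states, the least possible worst-case multiplicative error of the loss ratio at load one has exact order $(1+\ln B/\ln m)^{1-1/(2H)}$.
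\end{abstract}

\section{Introduction}
A buffer that counts packets has correlated service times whenever the packet lengths are correlated.
Rusek and Papir~\cite{RP} proposed the $M/SM/1/b$ queue as a first step towards a general model of such a buffer.
Adapting the potential method of~\cite{Ch}, they computed its queue size distribution in $O(m^3b^2)$ operations, where $m$ is the number of server states and the transition matrix is nonsingular.
The more general $BMAP/SM/1/b$ system was solved in~\cite{DKT}.
The real cost of these methods depends on how large $m$ must be for the model to be accurate.

The main test case is self-similar traffic~\cite{LTWW}.
Markovian models are dense among stationary ones~\cite{AK}, and it has been argued that a finite buffer feels correlation only up to a finite horizon~\cite{GB}.
To cover $d$ time scales, Robert and Le Boudec~\cite{RL} use about $d$ states, while Andersen and Nielsen~\cite{AN} use a product of two-state chains with $2^d$ states.
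The first choice makes $m$ logarithmic in the horizon and the second makes it polynomial.
Autocorrelation alone does not determine the queue~\cite{HH}, and experiments show that models fitted to it can predict poorly~\cite{Cl,CZS}.
These observations leave open whether a small model, fitted in a better way, would be enough.
We are not aware of an earlier lower bound on $m$ in terms of queueing accuracy for such traffic.

In this paper we show that polynomial growth is unavoidable for bounded service times satisfying the scaling condition~\eqref{eq:ss} below.
A model that predicts the mean queue size within $\varepsilon b$, for a small fixed $\varepsilon$, all loads in $[1/2,3/2]$ and all $b\le B$, needs $B^{\Theta(1)}$ states (Theorem~\ref{th:size}).
The lower bound assumes nothing about the fitting method. It allows every irreducible transition matrix and all service time distributions with finite means.

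For models fitted to the variance-time curve we find the exact price of using fewer states.
At load one, a $BMAP/SM/1/b$ system whose variance-time curves are $O(n^{2H})$ can reach the loss ratio of self-similar traffic on only $O(\ln 2m)$ octaves of the capacity (Theorem~\ref{th:oct}).
For $m\ge9\log_2^2B$, the resulting error factor $(1+\ln B/\ln m)^{1-1/(2H)}$ is attained, up to a constant, by an explicit $M/SM/1/b$ model (Theorem~\ref{th:sharp}).

Our lower bounds use entropy.
It is well known that $m$ hidden states carry at most $\ln m$ nats of information from the past to the future (see e.g.~\cite{CF}).
This restricts models that reproduce the law of the traffic, whereas ours only have to reproduce one number for each load and capacity.
Lemma~\ref{lem:ent} adapts the entropy increment method of~\cite{EK,BDKY,Oz}; a similar dyadic argument appears in~\cite{GMSY}.
The main work is to show that an accurate queueing model must spend entropy throughout the range of time scales.

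Section~\ref{sec:model} defines the queue, the traffic and the models.
Section~\ref{sec:res} contains the theorems and their proofs.
Open questions are collected in Section~\ref{sec:con}.

\section{Queue model}\label{sec:model}
Packets arrive at a FIFO server in a Poisson stream of rate $\lambda$.
At most $b$ packets can be present, counting the one in service.
Successive services last $S_n$, $n\in\mathbb Z$, where $S$ is a positive, integrable, stationary ergodic sequence independent of the arrivals.
As in~\cite{RP}, lost packets and idle periods do not advance this sequence.
The load is $\rho=\lambda\E S_0$.
We write $\Phi(l)$ for the long-run fraction of time with $l$ packets present, $\bar X(\lambda,b)=\sum_l l\Phi(l)$ for the mean queue size, and $L(\lambda,b)$ for the loss ratio.

Let $A_n$ be the number of arrivals during service $n$. Given $S$, these are independent Poisson variables with means $\lambda S_n$.
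For $b\ge2$ put $K=b-2$.
The number $Y_n$ of packets waiting when service $n$ starts satisfies
\begin{equation}\label{eq:rec}
Y_{n+1}=\min\{K,(Y_n+x_n)^+\},\qquad U_n=(Y_n+x_n-K)^+,
\end{equation}
with $x_n=A_n-1$. Here $U_n$ is the number of packets lost during that service.
The departure leaves $D_n=\min\{b-1,Y_n+A_n\}$ packets behind, so $0\le D_n-Y_{n+1}\le1$.

Two solutions of \eqref{eq:rec} meet during any stretch on which $|\sum x_i|\ge K$, because at some moment both are at the same boundary.
A Poisson variable of any mean equals $k\ge1$ with probability at most $(2\pi k)^{-1/2}$.
Hence, given $S$, a stretch of $4b^2$ services has $|\sum x_i|<K$ with probability at most $2b/\sqrt{6\pi b^2}<1/2$. Therefore
\begin{equation}\label{eq:meet}
\text{the mean meeting time is at most }8b^2\text{, for all $\lambda$ and all values of $S$.}
\end{equation}
In particular, the stationary solution is unique.

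Let $p$ be the stationary law of $D_0$ and let $\ell=\E U_0$.
Poisson arrivals see time averages, and accepted arrivals see the same distribution as departures. Together with the balance of flow in \eqref{eq:rec}, this gives
\begin{equation}\label{eq:id}
1+\ell=\rho+p(0),\qquad L=\Phi(b)=\frac{\ell}{1+\ell},\qquad \Phi(l)=\frac{p(l)}{1+\ell}\quad(l<b).
\end{equation}
These formulas also hold for $b=1$, with $p(0)=1$ and $\ell=\rho$.
The recursion is monotone in its input, so $\ell$ is nondecreasing and $p(0)$ is nonincreasing in $\lambda$. Thus, for $b\geq2$ and $\lambda_1\le\lambda_2$,
\begin{equation}\label{eq:lip}
0\le\ell(\lambda_2)-\ell(\lambda_1)\le(\lambda_2-\lambda_1)\E S_0,\qquad |\bar X-\E Y_0|\le1+bL .
\end{equation}

Put $W_n=\sum_{i=0}^{n-1}(S_i-1)$.
We call $S$ \emph{self-similar traffic} with Hurst parameter $H\in(1/2,1)$ if it is bounded, has mean one, and
\begin{equation}\label{eq:ss}
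c_0n^H\le\E|W_n|\le(\E W_n^2)^{1/2}\le C_0n^H
\end{equation}
for some $c_0,C_0>0$ and all large $n$.
For example, let $g_n$ be fractional Gaussian noise and $S_n=\varphi(g_n)$, where $\varphi$ is positive, bounded, nondecreasing, nonconstant and normalized to mean one. This includes traffic with just two packet lengths.
Indeed, the Hermite expansion gives $S_n-1=ag_n+r_n$ with $a>0$ and $\E r_0r_k=O((\E g_0g_k)^2)$, so the sums of $r_n$ have variance $o(n^{2H})$.
The lower bound in \eqref{eq:ss} excludes traffic whose variance comes only from increasingly rare bursts.

An integrable sequence $x_n$ is an \emph{$m$-state sequence} if it is jointly stationary with an irreducible Markov chain $J_n$ on at most $m$ states, and the conditional law of $(x_n,J_{n+1})$ given
$\F_n=\sigma(J_n,(J_i,x_i)_{i<n})$ depends only on $J_n$.
The service times of~\cite{RP}, drawn from a distribution $F_i$ in state $i$, are of this kind. So are the counts of a stationary irreducible BMAP in unit time slots.

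An \emph{$m$-state model} is the queue above with an $m$-state service sequence $S'$, the same for all $\lambda$ and $b$.
Its characteristics are marked with a prime.
All models that we construct have one service time distribution per state, as in~\cite{RP}.

\section{Main Results}\label{sec:res}
Throughout this section
\[
\beta=\frac{1-H}{H},\qquad q=\frac{2H}{2H-1}.
\]
The positive constants $c,C$ may change from line to line. They may depend on $H$, on the traffic, and on the parameter $V$ where it appears. They never depend on the model or on $m,b,B$.

\subsection{Notation and two lemmas}
Let $P$ be the transition matrix of $J$ and $\pi$ its stationary law. Norms of functions of the state are taken with respect to $\pi$. Define
\[
Q_j=2^{-j}\sum_{k=0}^{2^j-1}P^k,\qquad j\ge0 .
\]

\begin{lem}\label{lem:ent}
There are numbers $a_j\ge0$ with $\sum_ja_j^2\le2\ln m$ such that, for every $j$ and every function $f$,
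\[
\|(Q_j-Q_{j+1})f\|_1\le a_j\|f\|_2 .
\]
\end{lem}
\begin{proof}
Let a star denote the adjoint in $L^2(\pi)$. The matrix $P^*$ is stochastic and preserves $\pi$.
For fixed $j$, let $\mu_y$ and $\nu_y$ be row $y$ of $Q_j^*$ and of $(P^*)^{2^j}Q_j^*$.
Then row $y$ of $Q_{j+1}^*$ is $\bar\mu_y=(\mu_y+\nu_y)/2$.

Let $h$ denote Shannon entropy and put $h_j=\sum_y\pi_yh(\mu_y)\in[0,\ln m]$.
Concavity of $h$ and invariance of $\pi$ give $\sum_y\pi_yh(\nu_y)\ge h_j$.
Pinsker's inequality gives
\[
h(\bar\mu_y)-\frac{h(\mu_y)+h(\nu_y)}2
=\frac{\mathrm{KL}(\mu_y\|\bar\mu_y)+\mathrm{KL}(\nu_y\|\bar\mu_y)}2
\ge\frac12|\mu_y-\bar\mu_y|^2,
\]
where $|\cdot|$ is the sum of the absolute values of the entries.
Hence
\[
a_j^2:=\sum_y\pi_y|\mu_y-\bar\mu_y|^2\le2(h_{j+1}-h_j),
\]
and these numbers sum to at most $2\ln m$.
Finally, for every function $\psi$ bounded by one,
\[
\langle\psi,(Q_j-Q_{j+1})f\rangle=\langle(Q_j^*-Q_{j+1}^*)\psi,f\rangle\le a_j\|f\|_2.\qedhere
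\]
\end{proof}

We will use \eqref{eq:rec} for any real $K>0$ and any integrable stationary ergodic input $x$.
Starting from zero at time $-n$ and letting $n\to\infty$ gives, by monotonicity, a stationary solution in which $Y_0$ is a function of the past input.
Let $G(x,K)=\E U_0$ be its overflow rate.
For an interval of indices $I$ write $x(I)=\sum_{i\in I}x_i$, and define
\[
\omega_n(x)=\max_{I\subset[0,n)}|x(I)|,\qquad
\Lambda_n(x,K)=\max\sum_{k}\bigl(x(I_k)-K\bigr).
\]
The second maximum is over families of disjoint intervals in $[0,n)$, including the empty family.

Every interval satisfies $U(I)\ge x(I)-K$.
Equality holds if $I$ runs from the start of an excursion of $Y$ from zero to the last overflow of that excursion. For the initial excursion the discrepancy is at most $K$.
Thus $\Lambda_n\le U([0,n))\le\Lambda_n+K$, and
\begin{equation}\label{eq:path}
G(x,K)=\lim_{n\to\infty}\frac{\Lambda_n(x,K)}n\ \text{ a.s.},\qquad
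G(x,K)\ge\frac{\E\bigl(x([0,n))-K\bigr)^+}{n}.
\end{equation}
We also have
\begin{equation}\label{eq:inc}
|Y_n-Y_0|\le\omega_n(x).
\end{equation}
To see this, let $s$ be the last time in $[0,n]$ with $Y_s=0$, or $s=0$ if there is none. Then $Y_n-Y_0\le Y_n-Y_s\le x([s,n))$.
The other direction is symmetric, since $K-Y$ solves \eqref{eq:rec} with input $-x$.

\begin{lem}\label{lem:loss}
Suppose that $\E\,x([0,n))^2\le Vn^{2H}$ for all $n\ge1$.
Then $\|\omega_n(x)\|_2\le Cn^H$, and for all $K>0$ and $j\ge0$,
\begin{equation}\label{eq:G}
G(x,K)\le C\Bigl(\frac{2^{(2H-1)j}}K+\alpha_j2^{-(1-H)j}\Bigr)
\end{equation}
with $\alpha_j=1$.
If $x$ is an $m$-state sequence, then \eqref{eq:G} holds with numbers $\alpha_j\in[0,1]$ that do not depend on $K$ and satisfy $\sum_j\alpha_j^2\le C\ln m$.
Here $C$ depends only on $H$ and $V$.
\end{lem}
\begin{proof}
The first claim is the classical dyadic maximal inequality.
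An interval in $[0,2^k)$ is a disjoint union of dyadic intervals, at most two of each length. Bounding the maximum for each length by the square root of the sum of squares, we get
\[
\|\omega_{2^k}\|_2\le2\sqrt V\sum_{i\le k}2^{(k-i)/2}2^{Hi}\le C2^{Hk}.
\]

From \eqref{eq:rec} we have $(Y_0+x_0)^2\ge Y_1^2+2KU_0$. By stationarity,
\begin{equation}\label{eq:sq}
2KG(x,K)\le V+2\E Y_0x_0 .
\end{equation}
Let $\theta$ be the time shift on random variables, so that $\theta x_0=x_1$, and let $M_i=2^{-i}\sum_{k<2^i}\theta^k$.
By assumption $\|M_ix_0\|_2\le\sqrt V2^{-(1-H)i}$. Moreover,
\[
(M_i^2-M_{i+1}^2)x_0=(1-\theta^{2^i})z_i,\qquad z_i=\tfrac12M_i(M_i+M_{i+1})x_0,
\]
and $\|z_i\|_2\le\sqrt V2^{-(1-H)i}$.
Stationarity, \eqref{eq:inc} and the first claim give
\[
\E\bigl[Y_0(1-\theta^{2^i})z_i\bigr]=\E\bigl[(Y_0-Y_{-2^i})z_i\bigr]\le C2^{(2H-1)i}.
\]
Summing over $i<j$ yields
\begin{equation}\label{eq:split}
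\E Y_0x_0\le C2^{(2H-1)j}+\E[Y_0M_j^2x_0].
\end{equation}
The last term is at most $K\sqrt V2^{-(1-H)j}$. With \eqref{eq:sq}, this proves \eqref{eq:G} for $\alpha_j=1$.

For an $m$-state sequence put $f(J_0)=\E[x_0|\F_0]$.
Since $Y_0$ is $\F_0$-measurable, the last term of \eqref{eq:split} equals $\E[Y_0\,Q_j^2f(J_0)]$, which is at most $K\|Q_j^2f\|_1$.
Also $\|Q_if\|_2\le\|M_ix_0\|_2\to0$. Therefore Lemma~\ref{lem:ent} gives
\[
\|Q_j^2f\|_1\le\sum_{i\ge j}\|(Q_i-Q_{i+1})(Q_i+Q_{i+1})f\|_1\le2\sqrt V\sum_{i\ge j}a_i2^{-(1-H)i}.
\]
We may thus take $\alpha_j=\min\{1,\sum_{i\ge j}a_i2^{-(1-H)(i-j)}\}$.
Young's convolution inequality gives $\sum\alpha_j^2\le C\sum a_j^2$.
\end{proof}

Consider $\lambda=1$, $b\ge3$, and any service sequence with mean one and $\E W_n^2\le Vn^{2H}$ for all $n$.
For $x_n=A_n-1$ we have $\E\,x([0,n))^2=n+\E W_n^2$, and $\ell\le1$ by \eqref{eq:id}.
Using \eqref{eq:path} with Jensen's inequality, and \eqref{eq:G} with $2^{Hj}$ of order $b$, we obtain
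\begin{equation}\label{eq:two}
\frac{\E(W_n-b)^+}{2n}\le L(1,b)\le Cb^{-\beta}\qquad\text{for all }n\ge1.
\end{equation}
For self-similar traffic, $\E W_n^+=\E|W_n|/2\ge2b$ for some $n\le Cb^{1/H}$. Hence its loss ratio satisfies
\begin{equation}\label{eq:true}
cb^{-\beta}\le L(1,b)\le Cb^{-\beta}.
\end{equation}

\subsection{Queue size}
The next lemma recovers the fluctuations of the service times from the queue size at two nearby loads.
For integers $1\le K\le t$ put $\delta=K/(8t)$ and $\lambda_\pm=1\pm\delta$.
Let $Y^\pm$ be the stationary solutions for capacity $K+2$ and rates $\lambda_\pm$, and define
\[
\Delta(t,K)=\frac{\E Y_0^-+\E(K-Y_0^+)}K .
\]
This quantity is small when the queue is nearly empty at rate $\lambda_-$ and nearly full at rate $\lambda_+$.

\begin{lem}\label{lem:probe}
Let $S$ be any service sequence with $\E S_0\le2$, and let $\omega_t=\omega_t(S-1)$. Then
\begin{align}
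\Prob(\omega_t>K)&\le4\Delta(t,K)+C\sqrt t/K,\label{eq:p1}\\
\Delta(t,K)&\le C\,\E\min\{1,\omega_{16t}/K\}+C\sqrt t/K,\label{eq:p2}
\end{align}
with an absolute constant $C$. For self-similar traffic we also have
\begin{equation}\label{eq:p3}
\Delta(t,K)\le Ct^{2H}/K^2 .
\end{equation}
\end{lem}
\begin{proof}
The inputs can be written as
\[
x_n^\pm=\lambda_\pm(S_n-1)+(A_n^\pm-\lambda_\pm S_n)\pm\delta .
\]
Let $\nu_k^\pm$ be the largest absolute sum of the middle terms over an interval in $[-k,0)$.
Doob's inequality, conditionally on $S$, gives $\|\nu_k^\pm\|_2\le C\sqrt k$.

By stationarity we may compute $\omega_t$ on $[-t,0)$.
Put $w_k=\sum_{i=1}^k(S_{-i}-1)$.
If $\omega_t>K$, there is a first $\tau\le t$ with $|w_\tau|>K/2$.
Suppose that $w_\tau>K/2$.
If $Y^-$ has no overflow in the last $\tau$ steps, then $Y_0^-\ge\lambda_-w_\tau-\delta t-\nu_t^-$.
Otherwise its last overflow leaves $Y^-_{-k}=K$ for some $k<\tau$, and $Y_0^-\ge K+\lambda_-w_k-\delta t-\nu_t^-$ with $|w_k|\le K/2$.
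Since $\delta t=K/8$ and $|\lambda_\pm-1|\le1/8$, both cases give $Y_0^-+\nu_t^-\ge K/4$.
If $w_\tau<-K/2$, the same argument gives $K-Y_0^++\nu_t^+\ge K/4$.
Markov's inequality now proves \eqref{eq:p1}.

Let $\tilde\omega_k$ be the largest absolute sum of $x^-_n+\delta$ over an interval in $[-k,0)$.
If the last zero of $Y^-$ up to time $0$ is at time $-k\ge-16t$, then $Y_0^-\le\tilde\omega_k-\delta k$.
If there is no such zero, then $Y_0^-\le K+\tilde\omega_{16t}-16\delta t=\tilde\omega_{16t}-8\delta t$.
In both cases
\[
Y_0^-\le\max_{k\le16t}(\tilde\omega_k-\delta k/2)^+,
\]
and the analogous bound holds for $K-Y_0^+$.
Since $0\le Y_0^\pm\le K$, this implies \eqref{eq:p2}.

For self-similar traffic, $\E\tilde\omega_k^2\le Ck^{2H}$ by Lemma~\ref{lem:loss}.
Summing over powers of two and using $(u-v)^+\le u^2/(4v)$, we get
\[
\E Y_0^-\le\sum_{2^i\le32t}\E(\tilde\omega_{2^i}-\delta2^i/4)^+\le Ct^{2H-1}/\delta\le Ct^{2H}/K .
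\]
The same holds for $\E(K-Y_0^+)$, which proves \eqref{eq:p3}.
\end{proof}

\begin{thm}\label{th:size}
Let $S$ be self-similar traffic.

(a) There are $\varepsilon,c>0$ and $B_0$, depending only on $S$, with the following property.
If $B\ge B_0$ and an $m$-state model satisfies
\begin{equation}\label{eq:acc}
|\bar X'(\lambda,b)-\bar X(\lambda,b)|\le\varepsilon b\qquad\text{for all }\lambda\in[\tfrac12,\tfrac32],\ 1\le b\le B,
\end{equation}
then $m\ge B^c$.

(b) For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for every $B$, some model with at most $C_\varepsilon B^3$ states satisfies $\sum_l|\Phi'(l)-\Phi(l)|\le\varepsilon$ for all these $\lambda$ and $b$. In particular it satisfies \eqref{eq:acc}.
\end{thm}
\begin{proof}
We prove (a) in three steps. The small number $\varepsilon\le1/6$ is fixed in Step~3. Until then the constants $c,C$ do not depend on it.

\emph{Step 1: the embedded queues are close.}
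For $b=\lambda=1$ we have $\bar X=1/2$ and $\bar X'=\E S_0'/(1+\E S_0')$. Hence $\E S_0'\le2$.

At rate $1-\varepsilon$, the variable $Y_0$ of the traffic is bounded by $\sup_{k\ge0}x([-k,0))$, which is a.s.\ finite and does not depend on $b$. Thus $\E Y_0/b\to0$.
By \eqref{eq:lip} and \eqref{eq:true}, also $\bar X(1-\varepsilon,b)/b\to0$.
So for $b_0(\varepsilon)\le b\le B$,
\[
L'(1-\varepsilon,b)\le\bar X'(1-\varepsilon,b)/b\le2\varepsilon,
\]
and the same holds for $L$.
The first inequality of \eqref{eq:lip} gives $L,L'\le C\varepsilon$ for all $|\lambda-1|\le\varepsilon$.
The second, together with \eqref{eq:acc}, gives $|\E Y_0'-\E Y_0|\le C\varepsilon b$, after increasing $b_0$ if necessary. Therefore
\begin{equation}\label{eq:DD}
|\Delta'(t,K)-\Delta(t,K)|\le C\varepsilon\qquad\text{if }b_0\le K\le\min\{B-2,\varepsilon t\}.
\end{equation}

\emph{Step 2: the model fluctuates on the scale $t^H$.}
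Write $\omega'_t=\omega_t(S'-1)$.
We claim that there is $\eta>0$, depending only on the traffic, such that for all small $\varepsilon$ and all powers of two $t$ with $t_0(\varepsilon)\le t\le B$,
\begin{align}
\Prob(\omega_t'>yt^H)&\le Cy^{-2}\qquad(1\le y\le\varepsilon^{-1/2}),\label{eq:A}\\
\Prob(\omega_t'>\eta t^H)&\ge\eta.\label{eq:B}
\end{align}
Since $1/2<H<1$, we can choose $t_0$ so that all pairs $(t,K)$ used below satisfy the conditions of \eqref{eq:DD} and have $\sqrt t/K\le\varepsilon$.

For \eqref{eq:A} take $K=\lfloor yt^H\rfloor$.
Apply \eqref{eq:p1} to the model, then \eqref{eq:DD}, then \eqref{eq:p3}. The result is at most $C(y^{-2}+\varepsilon)\le Cy^{-2}$.

For \eqref{eq:B} put $u=t/16$.
By \eqref{eq:ss} and the Paley--Zygmund inequality, $\Prob(|W_u|>\kappa u^H)\ge\kappa$ for some $\kappa\in(0,1)$ and all large $u$.
With $K=\lfloor\kappa u^H\rfloor$, inequality \eqref{eq:p1} for the traffic and \eqref{eq:DD} give $\Delta'(u,K)\ge\kappa/4-C\varepsilon$.
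For small $\varepsilon$, \eqref{eq:p2} then gives $\E\min\{1,\omega'_t/K\}\ge c$, which implies \eqref{eq:B}.

\emph{Step 3: every long enough range of scales costs entropy.}
Let $n=2^r$ be large and set $\varepsilon=n^{-8}$. Let $a_j$ be the numbers of Lemma~\ref{lem:ent} for the model.
We show that, for a suitable $n$ depending only on the traffic,
\begin{equation}\label{eq:cost}
a_j+\dots+a_{j+2r-1}>1/n\qquad\text{whenever }t_0\le2^j\le B/n^2 .
\end{equation}
Suppose that \eqref{eq:cost} fails for some $j$. Put $T=2^j$ and $R=n^4T^H$.
The model may have infinite variance, so we truncate.
Let $\xi_t$ be $W'_{t+T}-W'_t$ clipped to $[-R,R]$, and define
\[
\zeta_i=\frac1T\sum_{t=iT}^{(i+1)T-1}\xi_t,\qquad
o_i=\min\Bigl\{R,\max_{iT\le s,t\le(i+1)T}|W'_t-W'_s|\Bigr\}.
\]
Integrating \eqref{eq:A} over $1\le y\le n^4$ gives
\[
\|\xi_0\|_2\le\sigma:=\|o_0\|_2\le CT^H\sqrt{\ln n}.
\]
Let $\Omega$ be the event that $o_i\le R/2$ for all $0\le i\le n^2$. By \eqref{eq:A}, $\Prob(\Omega^c)\le Cn^{-6}$.
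On $\Omega$ no $\xi_t$ with $0\le t<n^2T$ is clipped.
For $k\le n^2$, the sum $\sum_{i<k}\zeta_i$ is then the average of $W'$ over $[kT,(k+1)T)$ minus its average over $[0,T)$. Hence, on $\Omega$,
\begin{equation}\label{eq:track}
\Bigl|W'_t-\sum_{i<k}\zeta_i\Bigr|\le o_0+o_k\qquad(k\le n^2,\ kT\le t\le(k+1)T).
\end{equation}

Put $f(J_0)=\E[\xi_0|\F_0]$, so that $\|f\|_2\le\sigma$. By the Markov property,
\[
\E[\zeta_i|\F_{iT}]=Q_jf(J_{iT}),\qquad
\E\Bigl[\sum_{i<n^2}\zeta_i\Bigm|\F_0\Bigr]=n^2Q_{j+2r}f(J_0).
\]
Using \eqref{eq:track} and $|\zeta_i|\le R$, we obtain
\[
n^2\|Q_{j+2r}f\|_1\le\E\min\{|W'_{n^2T}|,n^2R\}+2\sigma+n^2R\,\Prob(\Omega^c).
\]
By \eqref{eq:A} at $t=n^2T$, the first term is at most $C(n^2T)^H+Cn^2R\,n^{-8}$.
So the whole right side is at most $C(n^2T)^H$.
Lemma~\ref{lem:ent} and the failure of \eqref{eq:cost} now give
\begin{equation}\label{eq:drift}
\|Q_jf\|_1\le\sigma/n+CT^Hn^{2H-2}.
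\end{equation}

The variable $\zeta_i-Q_jf(J_{iT})$ is $\F_{(i+2)T}$-measurable, has conditional mean zero given $\F_{iT}$, and has $L^2$ norm at most $\sigma$.
The even and the odd indices therefore give two martingale difference sequences.
Also $\E\max_{i\le n}o_i\le\sigma\sqrt{n+1}$.
Doob's inequality, \eqref{eq:track} and \eqref{eq:drift} yield
\[
\E[\mathbf 1_\Omega\,\omega'_{nT}]\le C\sigma\sqrt n+2n\|Q_jf\|_1
\le C(nT)^H\bigl(n^{1/2-H}\sqrt{\ln n}+n^{H-1}\bigr).
\]
Consequently
\[
\Prob\bigl(\omega'_{nT}>\eta(nT)^H\bigr)\le Cn^{-6}+C\eta^{-1}\bigl(n^{1/2-H}\sqrt{\ln n}+n^{H-1}\bigr).
\]
Fix $n$ so large that the right side is less than $\eta$ and $\varepsilon=n^{-8}$ is small enough for Step~2.
This contradicts \eqref{eq:B} at $t=nT$ and proves \eqref{eq:cost}.

By the Cauchy--Schwarz inequality, each range in \eqref{eq:cost} contributes at least $1/(2rn^2)$ to $\sum a_i^2$.
For large $B$ there are at least $(\log_2B)/(4r)$ disjoint such ranges.
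Lemma~\ref{lem:ent} gives $2\ln m\ge(\log_2B)/(8r^2n^2)$, which proves (a).

\emph{Proof of (b).}
Let $S_0\le s_{\max}$, fix a small $\tau>0$, and put $n=\lceil8B^2/\tau\rceil$.
For a list $w$ of $n$ service times and $b\ge2$, let $p_w(\lambda,b)$ be the average of the laws of $D_0,\dots,D_{n-1}$ when $Y_0=0$ and the server follows $w$.
By \eqref{eq:meet}, a different initial state changes this vector by at most $2\tau$ in $\ell^1$.
Thus the law $p$ of the traffic is within $2\tau$ of $\E p_w$, where $w=(S_0,\dots,S_{n-1})$.

Draw $k$ independent copies $w_1,\dots,w_k$ of this list and fix them.
The model repeatedly chooses one of them uniformly at random and follows it to the end.
It has $kn$ states, each with a deterministic service time, and its law $p'$ is within $2\tau$ of $\hat p=k^{-1}\sum_ip_{w_i}$.

For fixed $(\lambda,b)$, the expected $\ell^1$ distance between $\hat p$ and $\E p_w$ is at most $\sqrt{B/k}$.
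Changing one list changes this distance by at most $2/k$.
By the bounded differences inequality, it exceeds $\sqrt{B/k}+\tau$ with probability at most $e^{-k\tau^2/2}$.
Coupling the Poisson variables shows that $p_w$ is $2ns_{\max}$-Lipschitz in $\lambda$.
It is therefore enough to control all $b\le B$ and a grid of rates with spacing $\tau/(ns_{\max})$, which makes $O_\tau(B^3)$ pairs.

Take $k$ to be a large multiple of $B$, depending on $\tau$.
By the union bound and Chebyshev's inequality, some choice of the lists has $|\E S_0'-1|\le\tau$ and $\sum_l|p'(l)-p(l)|\le C\tau$ for all $\lambda$ and $b$ in the range.
The denominators in \eqref{eq:id} are at least one, so $\sum_l|\Phi'(l)-\Phi(l)|\le C\tau$, also for $b=1$.
Choosing $\tau=\varepsilon/C$ completes the proof.
\end{proof}

Part (b) does not use \eqref{eq:ss}, so it holds for every bounded service sequence with mean one.

\subsection{Loss ratio}
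We now allow correlated arrivals as well.
In the $BMAP/SM/1/b$ system, the packets of a batch are admitted as long as there is room, and the rest are lost.

\begin{thm}\label{th:oct}
Consider a $BMAP/SM/1/b$ system with a stationary irreducible arrival process of rate one with $m_a$ phases, and an $m_s$-state service sequence of mean one. Put $m=m_am_s$.
Suppose that, for some $H\in(1/2,1)$ and all $n\ge1$, the number of arrivals in $(0,n]$ and the sum of $n$ successive service times both have variance at most $Vn^{2H}$.
Then the loss ratios $L'(b)$ satisfy
\begin{equation}\label{eq:oct}
\sum_{k=0}^\infty\bigl(2^{\beta k}L'(2^k)\bigr)^q\le C\ln(2m),
\end{equation}
where $C$ depends only on $H$ and $V$.
\end{thm}
\begin{proof}
We first separate the arrivals from the services.
Let $N_i$ be the number of arrivals in the slot $(i,i+1]$. We claim that
\begin{equation}\label{eq:sep}
L'(b)\le G(N-1,b/4)+G(S'-1,b/4)\qquad(b\ge8).
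\end{equation}
Consider a busy period that starts at time $s$ and has its last loss at time $t$.
If $[s,t]$ contains $a$ arrivals and $d$ service completions of this busy period, then its number of losses is
\[
a-d-b=\bigl[a-(t-s)-b/2\bigr]+\bigl[(t-s)-d-b/2\bigr].
\]
The first $d+1$ service times of the busy period add up to at least $t-s$.
So the second bracket is at most $(S'-1)(I)-b/4$, where $I$ is their index interval.
These intervals are disjoint for different busy periods.

For the first bracket, cover each $[s,t]$ by at most $t-s+2$ consecutive slots, and merge covers that share a slot.
If the slot interval $I$ is formed from $r$ covers, then the corresponding brackets sum to at most
\[
(N-1)(I)+2r-rb/2\le(N-1)(I)-b/4 .
\]
By time $n$ there have been $n+o(n)$ arrivals and hence at most $n+o(n)$ services.
Summing over the busy periods up to that time and using \eqref{eq:path} proves \eqref{eq:sep}.

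It remains to prove \eqref{eq:oct} with $G(x,2^k)$ in place of $L'(2^k)$, for a sequence $x$ as in the second part of Lemma~\ref{lem:loss}.
Given $k$, put $n=\lfloor k/H\rfloor$.
Inequality \eqref{eq:G} with $j=n-d$ gives
\[
2^{\beta k}G(x,2^k)\le C\bigl(2^{-(2H-1)d}+\alpha_{n-d}2^{(1-H)d}\bigr),\qquad0\le d\le n .
\]
Choose the largest $d\in[0,n]$ with $\alpha_{n-d}\le2^{-Hd}$. It exists because $\alpha_n\le1$.
Since $(2H-1)q=2H$, we get
\[
\bigl(2^{\beta k}G(x,2^k)\bigr)^q\le C2^{-2Hd}.
\]
Different values of $k$ give different values of $n$, so the terms with $d=n$ have a bounded sum.
Group the remaining terms by $j=n-d-1$.
Within a group the values of $d$ are distinct, and by maximality each satisfies $2^{-H(d+1)}<\alpha_j$.
The group therefore contributes at most $C\alpha_j^2$.
Since $\sum_j\alpha_j^2\le C\ln m$, the proof is complete.
\end{proof}

Compare \eqref{eq:oct} with \eqref{eq:true}.
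For every $A\ge1$, such a system underestimates the loss ratio of self-similar traffic by a factor larger than $A$ at all but $CA^q\ln(2m)$ of the capacities $2^k$.

We now show that this is sharp.
Call a model \emph{$(V,B)$-fitted} if $S_0'$ has the same distribution as $S_0$ and
\[
\operatorname{Var}W'_n\le Vn^{2H}\quad(n\ge1),\qquad
\operatorname{Var}W'_n\ge V^{-1}n^{2H}\quad(1\le n\le B^2).
\]
Taking the infimum over all $(V,B)$-fitted $m$-state models, define the best error factor
\[
\mathcal E_V(m,B)=\inf\ \max_{3\le b\le B}\ \max\Bigl\{\frac{L(1,b)}{L'(1,b)},\frac{L'(1,b)}{L(1,b)}\Bigr\}.
\]

\begin{thm}\label{th:sharp}
Let $S$ be self-similar traffic. There is $V_0$ such that, for every $V\ge V_0$, all $B\ge4$ and all $m\ge9\log_2^2B$,
\[
c\Bigl(1+\frac{\ln B}{\ln m}\Bigr)^{1-\frac1{2H}}\le\mathcal E_V(m,B)\le C\Bigl(1+\frac{\ln B}{\ln m}\Bigr)^{1-\frac1{2H}},
\]
where $c,C>0$ depend only on $S$ and $V$.
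\end{thm}
\begin{proof}
Note that $1-1/(2H)=1/q$. For $V\ge1$, Theorem~\ref{th:oct} applies to every fitted model, with $m_a=1$.
If the error factor of the model is $A$, then by \eqref{eq:true} each term of \eqref{eq:oct} with $4\le2^k\le B$ is at least $cA^{-q}$.
Hence $\ln B\le CA^q\ln(2m)$. Together with $A\ge1$, this proves the lower bound.

For the upper bound we switch slowly between small product chains of the type used in~\cite{AN}.
Each of them covers its own range of time scales.

\emph{Construction.}
Put
\[
N=\lfloor2\log_2B\rfloor+1\le\sqrt m,\qquad k=\lfloor\tfrac12\log_2m\rfloor,\qquad\Gamma=\lceil N/k\rceil .
\]
Split $\{0,\dots,N-1\}$ into the groups $I_g=\{j<N:gk\le j<(g+1)k\}$, $0\le g<\Gamma$.
Choose probabilities $w_g$ proportional to $\Gamma^{-1}+2^{-2(1-H)gk}$. Then
\begin{equation}\label{eq:w}
w_g\ge c/\Gamma,\qquad w_g\ge c\,2^{-2(1-H)gk}.
\end{equation}
A state consists of a group $g$ and signs $e_j=\pm1$ for $j\in I_g$. There are at most $\Gamma2^k\le m$ states.
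Under $\pi$, the group has law $w$ and the signs are independent and fair.

After each service, with a small probability $u>0$, the whole state is drawn afresh from $\pi$.
Otherwise $g$ is kept, and each $e_j$ is independently replaced by a fresh fair sign with probability $2^{-j-1}$.
Let $F$ be the law of $S_0$. In the state $(g,e)$ the service time has the law
\[
\Bigl(1+z\,\frac{s-1}{\operatorname{Var}S_0}\Bigr)F(\mathrm ds),\qquad
z=z(g,e)=\frac{\gamma}{\sqrt{w_g}}\sum_{j\in I_g}2^{-(1-H)j}e_j .
\]
By \eqref{eq:w}, $|z|\le C\gamma$.
Since $S_0$ is bounded and nonconstant, we can fix $\gamma>0$, depending only on the traffic, so that this is a probability law.
Its mean is $1+z$. Since $z$ has mean zero under $\pi$, the marginal law of the model is $F$.

\emph{Variance.}
Put $Z_n=\sum_{i<n}z(J_i)=\E[W_n'|J]$. Then $\E Z_n^2\le\operatorname{Var}W_n'\le\E Z_n^2+Cn$.
We first compute with $u=0$ and initial law $\pi$.
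The sign $e_j$ has correlation $(1-2^{-j-1})^i$ at lag $i$, so its sum over $n$ steps has variance of order $n\min\{n,2^j\}$. Thus
\begin{equation}\label{eq:vg}
\E[Z_n^2\,|\,g]\asymp\frac1{w_g}\sum_{j\in I_g}2^{-2(1-H)j}\,n\min\{n,2^j\}.
\end{equation}
The weights cancel when we average over $g$.
Hence $\E Z_n^2\le Cn^{2H}$ for all $n$, and $\E Z_n^2\ge cn^{2H}$ for $n\le B^2$.

A positive $u$ multiplies the nonnegative covariance at lag $i$ by $(1-u)^i$.
The upper bound therefore persists, and so does the lower bound if $u$ is small.
The model is $(V_0,B)$-fitted for some $V_0$ depending only on the traffic.
By \eqref{eq:two} and \eqref{eq:true}, $L'(1,b)\le CL(1,b)$.

\emph{Loss.}
Again take $u=0$ first, and condition on $g$.
For $t_1\le t_2\le t_3\le t_4$, each sign process satisfies
\[
\E[e(t_1)e(t_2)e(t_3)e(t_4)]=\E[e(t_1)e(t_2)]\,\E[e(t_3)e(t_4)],
\]
and the other two pairings are nonnegative.
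So the fourth moment of its sum is at most three times the squared variance.
This property passes to sums of independent centered variables, and hence to $Z_n$.
H\"older's inequality then gives
\begin{equation}\label{eq:hol}
\E[Z_n^+|g]=\tfrac12\E\bigl[|Z_n|\bigm|g\bigr]\ge\tfrac14\E[Z_n^2|g]^{1/2}.
\end{equation}

Given $3\le b\le B$, let $j$ be the largest integer with $2^{Hj}\le\max\{1,b/\sqrt\Gamma\}$. Then $0\le j<N$. Let $g$ be the group containing $j$.
We have $b^2w_g\ge c\,2^{2Hj}$. This follows from the first bound in \eqref{eq:w} if $b\ge\sqrt\Gamma$, and from the second otherwise, since then $j=g=0$.
Take
\[
n=\bigl\lceil C_1b^2w_g2^{-(2H-1)j}\bigr\rceil
\]
with a large constant $C_1$.
The number being rounded is at least $2^j$, and the $j$th term of \eqref{eq:vg} gives $\E[Z_n^2|g]\ge64b^2$.
By \eqref{eq:hol}, $\E[(Z_n-b)^+|g]\ge b$. Therefore
\[
\frac{\E(Z_n-b)^+}n\ge\frac{w_gb}n\ge c\,\frac{2^{(2H-1)j}}b\ge c\,\Gamma^{-1/q}b^{-\beta}.
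\]
Only finitely many pairs $(b,n)$ are involved, so this remains true, with $c$ halved, for all small $u>0$.
Jensen's inequality, \eqref{eq:two} and \eqref{eq:true} give $L'(1,b)\ge c\,\Gamma^{-1/q}L(1,b)$.
Since $\Gamma\le C(1+\ln B/\ln m)$, the upper bound follows.
\end{proof}

With $k=1$, the same construction gives a fitted model with only $O(\ln B)$ states.
Fitting the distribution and the variance-time curve is therefore cheap.
By Theorem~\ref{th:sharp}, a fitted model that also keeps the error factor bounded as $B$ grows needs polynomially many states.
Conversely, for every $\kappa>0$ and large $B$, a budget of $B^\kappa$ states gives an error factor at most $C(1+1/\kappa)^{1-1/(2H)}$.

\section{Conclusions and Future Work}\label{sec:con}
For bounded self-similar service times, an $M/SM/1/b$ model that is accurate over a range of loads and capacities needs polynomially many states, and polynomially many are enough.
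No fitting method can reduce this to one state per time scale.
For models fitted to the variance-time curve, with $m\ge9\log_2^2B$, we found the exact order of the best loss prediction at load one.

The results are asymptotic, and the constants $\varepsilon$ and $c$ given by the proof of Theorem~\ref{th:size}(a) are very small.
The best exponent of $B$ for a given accuracy remains open.

Theorem~\ref{th:oct} allows Markovian arrivals, but Theorem~\ref{th:size} is proved only for Poisson input.
A natural next step is to extend its lower bound to $BMAP/SM/1/b$ models without a variance assumption.

\end{document}
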